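\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ucb}{\operatorname{ucb}}
\newcommand{\reg}{\operatorname{reg}}

\title{A Square-Root Law for Kernelized Bandits with Localized Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the regret of a non-stationary kernelized bandit depends on \emph{where} the reward function drifts. Let $W(x)$ be the total variation over time of the reward at the input $x$. For Mat\'ern kernels, we determine the minimax regret up to logarithmic factors for every bound on the distribution of $W$, combined with every sup-norm variation budget. In particular, a uniform bound $W\le W_T$ with $1\le W_T\le T$ gives the rate $T(W_T/T)^{\nu/(3\nu+2d)}$. This rate persists under the much weaker condition $(\int\sqrt{W})^2\le W_T$, and the exponent $1/2$ is critical. One algorithm attains all of these rates with no information about the size or the location of the drift. It keeps the cells of the domain in a move-to-front list, inspects each cell at a rate inversely proportional to its position, and forgets only a prefix of the list when it detects a change. It matches the known optimal rate in the worst case and improves on it polynomially for localized drift, even for finitely many arms.
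\end{abstract}

\section{Introduction}

In the kernelized bandit (KB) problem \cite{srinivas}, a learner maximizes an unknown element of a reproducing kernel Hilbert space (RKHS) from noisy evaluations. In its non-stationary version the function moves, usually subject to a budget $\sum_t\sup_x|f_t(x)-f_{t-1}(x)|\le V_T$. Iwazaki and Takeno \cite{it} showed that the minimax regret for the Mat\'ern kernel is then $\widetilde\Theta(T(V_T/T)^{\nu/(3\nu+d)})$. Both halves of their argument treat all inputs alike. Their lower bound places a new peak anywhere in the domain in each interval, and their algorithm, R-PERP, discards its data everywhere at each restart.

Two features of drift are invisible in this model. First, drift may be concentrated in a small region that the learner does not know. Relearning the whole domain is then wasteful, although no region can safely be left unwatched. Second, $V_T$ can be large while every single input is nearly stable, because different inputs move at different times. Both features are captured by the \emph{variation profile}
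\[
W(x)=\sum_{t=2}^T|f_t(x)-f_{t-1}(x)|.
\]
We ask how the best possible regret depends on this profile, and whether it can be attained without knowing the profile.

\begin{table}[t]
\centering
\caption{Regret up to logarithmic factors, for budgets in $[1,T]$. The first four rows concern the Mat\'ern kernel, and their last entries are minimax optimal. In the fifth row, there are $K$ arms, $m$ of them ever change, arm $i$ changes $S_i$ times, and $S$ is the number of change times.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Drift & Existing & This paper\\\hline
Sup-norm budget $V_T$ & $T(V_T/T)^{\frac{\nu}{3\nu+d}}$ \cite{it} & the same\\
$V_T$, inside an unknown set of volume $u$ & $T(V_T/T)^{\frac{\nu}{3\nu+d}}$ \cite{it} & Eq.~\eqref{eq:hot}\\
$\|W\|_{L^p}\le W_T$, \ $1/2\le p\le\infty$ & -- & $T(W_T/T)^{\frac{\nu}{3\nu+2d}}$\\
$\|W\|_{L^p}\le W_T$, \ $0<p<1/2$ & -- & $T(W_T/T)^{\frac{\nu}{3\nu+d/p}}$\\\hline
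Finitely many arms & $\sqrt{K(1+S)T}$ \cite{ago} & $\sqrt{K(1+m)T}+\sum_i\sqrt{S_iT}$
\end{tabular}
\end{table}

We make three contributions; Table~\ref{tab} lists some consequences.
\begin{itemize}
\item For every bound on the distribution of $W$ and every $V_T$, we define an explicit accuracy $\eps_T$ and prove an $\Omega(T\eps_T)$ regret lower bound for Mat\'ern kernels (Theorem~\ref{thm:lb}).
\item We introduce move-to-front GP-UCB (MTF-GP-UCB). For a general kernel, its regret is controlled by a count of changes in which each change is weighted by the rank of its location, under the best ranking in hindsight (Theorem~\ref{thm:gen}).
\item We show that MTF-GP-UCB has regret $\widetilde O(T\eps_T)$ for all profiles and budgets at once (Theorem~\ref{thm:ub}). The square-root law and the exact benefit of localization follow (Corollaries~\ref{cor:lp} and~\ref{cor:hot}).
\end{itemize}

\paragraph{Limitations}
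The learner knows the horizon, the kernel, the norm bound and the noise level. The environment is oblivious, and the guarantees are in expectation. The upper and lower bounds differ by a factor $O(\ln^{9/2}T)$. We have not optimized constants and make no claim about empirical performance.

\subsection{Related Works}
Time-varying KB was introduced in a Bayesian model \cite{bsc} and then analyzed under variation budgets \cite{zhou,deng,hong}. The sup-norm lower bound was found independently in \cite{it} and \cite{cai}, and \cite{dorn} studies the same budget on manifolds. Budgets on the $L^p$ norms of the increments, with $p\ge1$, appear in convex optimization \cite{cww}. All of these sum a fixed norm of the increments, so they do not record whether changes recur in the same place. Bounds based on significant shifts \cite{suk,nguyen} or on temporal smoothness \cite{akhtar} refine the problem in other directions and are not comparable with ours. For finitely many arms, arm-dependent volatility was studied in a Brownian model \cite{slivkins}, and restarting only the arm that changed was studied under detectability assumptions \cite{besson}. We know of no earlier minimax result in terms of the variation profile.

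Our algorithm borrows several ideas. Running a separate model on each cell is due to \cite{janz,liu}, and widening the confidence bound to absorb a small model error is as in \cite{bk}. Random inspections on many time scales come from \cite{ago,wei}, and our two tests are local counterparts of the two tests of Wei and Luo \cite{wei}. The amortized analysis of move-to-front is classical \cite{bm,st}. Square-root allocation rules are familiar from broadcast scheduling \cite{ammar}, where the rates are known and there is no noise. What is new in the algorithm is that one self-organizing list decides both where to inspect and how much to forget.

\section{Preliminaries}

\paragraph{Problem Setting}
Functions $f_1,\dots,f_T$ on a compact set $\X$ are fixed before play, and $T\ge4$. At step $t$ the learner queries $x_t$ and sees $y_t=f_t(x_t)+\epsilon_t$. Its regret is $R_T=\sum_t(\max_\X f_t-f_t(x_t))$. We write $L=\lceil\log_2T\rceil$.

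\begin{assumption}[Noise]\label{a:noise}
The variables $\epsilon_t$ are independent, $\rho$-sub-Gaussian, and independent of the learner's randomization.
\end{assumption}

\begin{assumption}[Reward functions]\label{a:f}
The kernel $k$ is continuous, $k(x,x)\le1$, and every $f_t$ has RKHS norm $\|f_t\|_k\le B$.
\end{assumption}

\begin{assumption}[Drift]\label{a:drift}
The domain is $\X=[0,1]^d$. For some $V_T\in[0,\infty]$ and some nonincreasing $w:(0,1]\to[0,\infty)$,
\[
\sum_{t=2}^T\|f_t-f_{t-1}\|_\infty\le V_T
\qquad\text{and}\qquad
\vol\{x:W(x)>w(u)\}\le u\quad\text{for all }u\in(0,1].
\]
\end{assumption}

The second condition limits how much of the domain is volatile and says nothing about where that part lies. The choice $w\equiv V_T$ is the model of \cite{it}. Every sequence satisfies the condition with $w$ equal to the decreasing rearrangement of its own profile.

Our main case is the Mat\'ern kernel with smoothness $\nu>0$ and length scale $\ell$, whose spectral density is proportional to $(2\nu/\ell^2+|\xi|^2)^{-\nu-d/2}$. Unless stated otherwise, constants may depend on $d,\nu,\ell,B,\rho$, but never on $T$, $w$ or $V_T$.

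\paragraph{Gaussian Process Model}
For a data set $\cD$ with kernel matrix $\mathbf K$, kernel vector $\mathbf k(x)$ and outputs $\mathbf y$, put
\[
\mathbf a(x)=(\mathbf K+\mathbf I)^{-1}\mathbf k(x),\qquad
\sigma^2(x;\cD)=k(x,x)-\mathbf k(x)^\top\mathbf a(x),\qquad
\ucb(x;\cD)=\mathbf a(x)^\top\mathbf y+\beta\sigma(x;\cD).
\]
For $Q\subseteq\X$, let $\gamma_H(Q)$ be the supremum of $\frac12\ln\det(\mathbf I+\mathbf K)$ over at most $H$ inputs in $Q$.

\paragraph{Critical Accuracy}
A peak of height $\eps\in(0,1]$ in the Mat\'ern ball occupies a volume of order at least $1/K$, where $K=K(\eps)=\eps^{-d/\nu}$. For real $j\in[1,K]$, let
\[
N_j=\begin{cases}\min\{j\,w(j/K),\,V_T\}/\eps&\text{if }w(j/K)\ge\eps,\\0&\text{otherwise.}\end{cases}
\]
This is roughly the number of such peaks that the environment can afford when it spreads them over $j$ locations. Define
\begin{equation}\label{eq:D}
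D(\eps)=K+\sup_{1\le j\le K}\bigl[\,jN_j+K\min\{j,N_j\}\,\bigr],
\qquad
\eps_T=\sup\{\eps\in(0,1]:D(\eps)\ge\eps^2T\}.
\end{equation}
The function $D$ is nonincreasing. Indeed, write $j=uK$. When $\eps$ decreases, no term decreases for fixed $u$, and the range of $u$ grows.

\section{Lower Bound for Every Variation Profile}\label{sec:lb}

\begin{theorem}[Lower bound]\label{thm:lb}
Let $k$ be a Mat\'ern kernel, and let the noise be $\mathcal N(0,\rho^2)$ with $\rho>0$. There is a constant $c>0$ such that, for all $T,w,V_T$ and every algorithm, some sequence satisfying Assumptions~\ref{a:f} and~\ref{a:drift} has $\E[R_T]\ge c\,T\eps_T$. The algorithm may know $w$ and $V_T$.
\end{theorem}

Appendix~\ref{app:lb} contains the proof.

\paragraph{Proof Sketch}
As in \cite{besbes,it,cai}, we cut time into blocks and hide one peak in each. Finding a peak among $j$ candidates takes about $j/\eps^2$ steps. The three terms of $D$ correspond to three ways of drawing the peaks. A single peak anywhere keeps the learner searching for $K/\eps^2$ steps. Drawing $N_j$ peaks from a fixed pool of $j$ locations gives $jN_j/\eps^2$ steps. Finally, the environment can put each of $\min\{j,N_j\}$ peaks at a location it has never used, so that each requires a search of the whole domain. If one of these durations is of order $T$, the regret is of order $\eps T$.

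\paragraph{Comparison with the Sup-Norm Lower Bound}
For $w\equiv V_T\ge1$ we have $D(\eps)\asymp KV_T/\eps$, and Theorem~\ref{thm:lb} is the bound of \cite{it,cai}. For other profiles the last two terms of $D$ separate. One is the cost of tracking changes in a known volatile region, and the other is the cost of discovering that region.

\section{Move-to-Front GP-UCB}\label{sec:alg}

For each power of two $H$, fix a cover $\cP_H$ of $\X$ by $K_H$ compact \emph{cells}, with $K_H$ nondecreasing in $H$ and $K_1\le T$. Let $H_0$ be the largest $H$ with $HK_H\le T$. Let $\bar\gamma\ge1$ bound $\gamma_H(Q)$ for all $H\le H_0$ and $Q\in\cP_H$. Given a tolerance $\zeta>0$, set
\begin{equation}\label{eq:par}
\beta=B+\zeta+\rho\sqrt{2\bar\gamma+8\ln T},\qquad\kappa=4\beta\sqrt{\bar\gamma}.
\end{equation}
For the Mat\'ern kernel, $\cP_H$ consists of $\lceil H^{1/(2\nu)}\rceil^d$ congruent cubes, and $\zeta=16C_0B$ with $C_0$ from Lemma~\ref{lem:poly}. That lemma gives $\bar\gamma=O(L)$, so $\kappa=O(L)$.

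\paragraph{Algorithm Construction}
Time is divided into $n=\lfloor T/(L+2)\rfloor$ \emph{frames} of $L+2$ steps, and leftover steps are played arbitrarily. Frame $s$ consists of a main step $(s,0)$ and one step $(s,h)$ for each $h\in\{1,2,4,\dots,2^L\}$. We index functions, queries and observations in the same way. A \emph{window} of length $h$ is a set of frames $\{(i-1)h+1,\dots,ih\}\subseteq\{1,\dots,n\}$, where $h$ is a power of two.

The main steps run GP-UCB with a separate data set for each cell. The other steps are available for \emph{audits}. An audit is a fresh GP-UCB run inside one cell during one window, and its data are never passed to the main learner. A cell is flagged when its rewards fall well short of the main learner's upper confidence bounds, or when an audit clearly exceeds those bounds. Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{MTF-GP-UCB}\label{alg}
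\begin{algorithmic}[1]
\STATE Start phase $H=H_0$. (To start phase $H$: list the cells of $\cP_H$ in any order, give each cell $Q$ an empty data set $\cD_Q$, and set $A\leftarrow0$.)
\FOR{$s=1,\dots,n$}
\FOR{each window $J$ that begins at $s$ and has $|J|\le H$}
\STATE Independently draw $\xi_J\in\{0,\dots,K_H\}$ with $\Prb(\xi_J=r)=\dfrac{\sqrt{|J|/H}}{(L+1)\,r}$ for $r\ge1$.
\STATE If $\xi_J\ge1$, open an audit on $J$, with no data, of the cell at position $\xi_J$.
\ENDFOR
\STATE Let $(Q_s,x_{s,0})$ maximize $\ucb(x;\cD_Q)$ over $Q\in\cP_H$ and $x\in Q$. Let $\theta_s$ be the maximum, clipped to $[-B,B]$. Query $x_{s,0}$ and add the result to $\cD_{Q_s}$.
\STATE Flag $Q_s$ if $\sum_i(\theta_i-y_{i,0})>2\kappa\sqrt H$, where $i$ ranges over the frames recorded in $\cD_{Q_s}$. Then empty $\cD_{Q_s}$ if it holds $H$ samples.
\FOR{$h=1,2,4,\dots,2^L$}
\IF{an audit of length $h$ is open}
\STATE Query the maximizer of the audit's own $\ucb$ over its cell, and add the result to its data.
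\STATE With sums over the audit's frames so far, flag its cell if $\sum_i(y_{i,h}-\theta_i)>\kappa\sqrt h$. Close the audit if it has flagged, if $\sum_i(y_{i,0}-y_{i,h})>2\kappa\sqrt h$, or if its window ends.
\ELSE
\STATE Query $x_{s,0}$ again and discard the result.
\ENDIF
\ENDFOR
\IF{some cell was flagged in this frame}
\STATE Raise an \emph{alarm} at the first flagged cell, and let $r$ be its position.
\STATE Close all audits. Empty the data sets at positions $\le2r$. Move the cell to the front.
\STATE Set $A\leftarrow A+r$. If $A>2(L+1)T/H$, start phase $H/2$ (if $H=1$, play arbitrarily from now on).
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The distribution of $\xi_J$ is well defined because $\sum_{r\le T}1/r\le L+1$. Ties are broken by a fixed rule.

\subsection{Ranked Changes}
For an interval $I$ of steps and $Q\subseteq\X$, let $\omega_Q(I)=\max_{t,t'\in I}\sup_{x\in Q}|f_t(x)-f_{t'}(x)|$. We identify a set of frames with the steps it contains. A \emph{change at scale $H$} is a pair $(I,Q)$ with $Q\in\cP_H$ and $\omega_Q(I)>\zeta/\sqrt H$. A \emph{chain} is a possibly empty family $(I_i,Q_i)_i$ of changes whose intervals are pairwise disjoint. Define
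\begin{equation}\label{eq:C}
\cC_H=K_H+\min_\pi\ \max_{\text{chains}}\Bigl[\sum_i\pi(Q_i)+K_H\cdot\#\{\text{distinct cells among the }Q_i\}\Bigr],
\end{equation}
where $\pi$ ranges over the bijections $\cP_H\to\{1,\dots,K_H\}$. A global restart costs $K_H$ per change. In \eqref{eq:C}, only the first change of a cell costs that much, and later changes cost the rank of the cell.

\begin{theorem}[General regret bound]\label{thm:gen}
Suppose that Assumptions~\ref{a:noise} and~\ref{a:f} hold; it suffices that the norm bound holds for the restrictions of $f_t$ to the cells. If a power of two $H_*$ satisfies $\cC_{H_*}\le T/H_*$, then Algorithm~\ref{alg} has
\[
\E[R_T]\le C\kappa L^3\,T/\sqrt{H_*},
\]
where $C$ is an absolute constant.
\end{theorem}

Appendix~\ref{app:gen} contains the proof.

\paragraph{Proof Sketch of Theorem~\ref{thm:gen}}
An alarm at position $r$ accounts for two costs. The cell was inspected at a rate proportional to $1/r$, so the delay in finding it costs $\widetilde O(\kappa r\sqrt H)$ in expectation. Relearning the $2r$ emptied cells costs the same. Hence the regret of a phase is governed by the sum $A$ of the alarm positions.

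Emptying a prefix of the list ensures that alarms at positions in the same dyadic range certify changes on \emph{disjoint} time intervals. A single movement of the whole function is therefore not counted once per cell. Move-to-front then compares $A$ with the best fixed ranking and gives $A\le2(L+1)\cC_H$. Thus phase $H_*$, if it is reached, never ends.

\subsection{Regret Analysis}

\begin{theorem}[Upper bound for every profile]\label{thm:ub}
Let $k$ be a Mat\'ern kernel. There is a constant $C$ such that, for all $T,w,V_T$ and every sequence satisfying Assumptions~\ref{a:noise}--\ref{a:drift}, Algorithm~\ref{alg} has $\E[R_T]\le C\,T\eps_T\ln^{9/2}T$. The algorithm uses neither $w$ nor $V_T$.
\end{theorem}

\paragraph{Proof Sketch of Theorem~\ref{thm:ub}}
On each cell, $f_t$ is within $O(H^{-1/2})$ of a polynomial of fixed degree. A change is therefore felt on a constant fraction of the cell, and a cell with many changes has large $W$ on a constant fraction of its volume. Ranking the cells by their numbers of changes gives $\cC_H=O(L)\,D(\eps)$ for some $\eps\asymp H^{-1/2}$. The full argument is in Appendix~\ref{app:ub}, and the corollaries below are proved in Appendix~\ref{app:cor}.

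\begin{corollary}[Square-root law]\label{cor:lp}
Let $k$ be a Mat\'ern kernel, $p\in(0,\infty]$ and $1\le W_T\le T$. The minimax regret under the constraint $\|W\|_{L^p}\le W_T$ is
\[
\widetilde\Theta\Bigl(T\,(W_T/T)^{\frac{\nu}{3\nu+d\max\{2,\,1/p\}}}\Bigr).
\]
\end{corollary}

So a bound on $\int\sqrt W$ is as good as a bound on $W$ at every input, and no lower moment is. Even the case $p=\infty$ does not follow by substituting into a sup-norm bound. A peak that hops at every step can have $W\le W_T$ and $V_T\asymp T(W_T/T)^{\nu/(\nu+d)}$, for which the bound of \cite{it} has a strictly worse exponent.

\begin{corollary}[Drift in an unknown small set]\label{cor:hot}
Let $k$ be a Mat\'ern kernel, $1\le V_T\le T$ and $u\in(0,1]$. Under the budget $V_T$ and the constraint $\vol\{W>0\}\le u$, the minimax regret is, up to logarithmic factors,
\begin{equation}\label{eq:hot}
T^{\frac{\nu+d}{2\nu+d}}
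+T\min\Bigl\{u^{\frac\nu d},\Bigl(\frac{uV_T}{T}\Bigr)^{\frac{\nu}{3\nu+d}}\Bigr\}
+T\min\Bigl\{\Bigl(\frac uT\Bigr)^{\frac{\nu}{2\nu+2d}},\Bigl(\frac{V_T}{T}\Bigr)^{\frac{\nu}{3\nu+d}}\Bigr\}.
\end{equation}
\end{corollary}

The second term is the known rate with $uV_T$ in place of $V_T$, capped by the height of the tallest peak that fits in the set. The third term is the cost of finding the set, and it stops growing once $V_T$ is large. For example, if $\nu=d$, $V_T=T^{1/2}$ and $u=T^{-1/10}$, then \eqref{eq:hot} is of order $T^{17/20}$, whereas the bound for R-PERP is $T^{7/8}$. This gap is not an artifact of the analysis of R-PERP. Repeating any procedure from scratch every $H$ steps costs $\Omega(TH^{-\nu/(2\nu+d)})$ on some stationary instance \cite{sbc}, which is $\widetilde\Omega(T^{7/8})$ for the prescribed $H$. For $u=1$ we recover the rate of \cite{it} without being given $V_T$.

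\begin{corollary}[Other kernels]\label{cor:other}
With suitable covers and tolerance, Algorithm~\ref{alg} has the following guarantees.
\begin{itemize}
\item[(a)] For the squared exponential kernel on $[0,1]^d$, a fixed $p\in(0,\infty]$, and $\|W\|_{L^p}\le W_T$ with $W_T\ge1$, we have $\E[R_T]=\widetilde O(W_T^{1/3}T^{2/3})$.
\item[(b)] For $K\le T$ arms with means in $[-1,1]$, in the notation of Table~\ref{tab},
\[
\E[R_T]=\widetilde O\Bigl(\min\Bigl\{\sqrt{K(1+S)T},\ \sqrt{K(1+m)T}+\sum_{i=1}^K\sqrt{S_iT}\Bigr\}\Bigr).
\]
\end{itemize}
\end{corollary}

Part (a) is the sup-norm rate of \cite{it,hong} under a much weaker hypothesis. In part (b), if all changes occur at a bounded number of unknown arms, the regret is $\widetilde O(\sqrt{(K+S)T})$ instead of $\widetilde O(\sqrt{KST})$.

\section{Conclusion}
For Mat\'ern kernels, the spatial distribution of the drift changes the minimax regret polynomially, and \eqref{eq:D} describes how. Adapting to that distribution costs only logarithmic factors. We leave open the exact logarithmic factors, and a characterization for kernels that have no natural cover by cells of small information gain.

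\appendix

\section{Proofs for Section~\ref{sec:lb}}\label{app:lb}

Choose $\eps\ge\eps_T/2$ with $D(\eps)\ge\eps^2T$, and let $K=K(\eps)$. Divide $\X$ into $M=\lceil(8K)^{1/d}\rceil^d\ge8K$ cubes of side $a=M^{-1/d}\asymp\eps^{1/\nu}$. Fix a smooth $\varphi\ge0$ with maximum $1$ and support in $(0,1)^d$. As in \cite{bull}, the Fourier form of the Mat\'ern norm gives
\[
\|\varphi(\cdot/a)\|_k^2\le C\int a^{2d}|\widehat\varphi(a\xi)|^2(1+|\xi|^2)^{\nu+d/2}\,d\xi\le C'a^{-2\nu}.
\]
Let $\varphi_i$ be the translate of $\Delta\varphi(\cdot/a)$ to the $i$th cube, where $\Delta=c_0\eps$. We take the constant $c_0\le\min\{1,\rho\}/4$ small enough that $\|\varphi_i\|_k\le B$. The next lemma is the standard argument of \cite{acfs}.

\begin{lemma}\label{lem:block}
Suppose that during a block of $h$ steps the reward function is $\varphi_i$, where, given the past, $i$ is uniform on a set $U$ with $|U|\ge2$. If $h\le3|U|/\eps^2$, the expected regret in the block is at least $\Delta h/4$.
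\end{lemma}

\begin{proof}
Condition on the past. Let $Z_i$ count the queries in the interior of cube $i$ during the block. Write $\E_i$ and $\E_0$ for expectation under the reward functions $\varphi_i$ and $0$. The Kullback--Leibler divergence $\mathrm{KL}(\Prb_0\|\Prb_i)$ is at most $\Delta^2\E_0Z_i/(2\rho^2)$. Pinsker's inequality, Jensen's inequality and $\sum_iZ_i\le h$ give
\[
\frac1{|U|}\sum_{i\in U}\E_iZ_i\le\frac h{|U|}+\frac{h\Delta}{2\rho}\sqrt{\frac h{|U|}}\le\frac h2+\frac h4 .
\]
Every other query has regret $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Consider the following random environment, drawn before play. Fix a pool of $P$ cubes, a cap $b$, and a number of blocks $N\le Pb/2$. Split the horizon into $N$ possibly empty blocks of length at most $\lceil T/N\rceil$. In each block use $\varphi_i$, with $i$ uniform among the cubes of the pool that have been used fewer than $b$ times. At least $P/2$ cubes are always available, and every realization satisfies
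\[
\sum_t\|f_t-f_{t-1}\|_\infty\le\Delta(N-1),\qquad W\le2\Delta b,\qquad\vol\{W>0\}\le\min\{P,N\}/M .
\]
By \eqref{eq:D}, there is $j\in[1,K]$ for which one of the following cases holds.

\emph{Case 1: $K\ge\eps^2T/4$.} Take $P=M$ and $b=N=1$. The environment is stationary, so it satisfies Assumption~\ref{a:drift}.

\emph{Case 2: $jN_j\ge\eps^2T/4$.} Take $P=4\lceil j\rceil\le8j\le M$, $b=\lceil w(j/K)/\eps\rceil$ and $N=\lceil N_j\rceil\le\lceil j\rceil b$.

\emph{Case 3: $K\min\{j,N_j\}\ge\eps^2T/4$.} Take $P=M$, $b=1$ and $N=\lceil\min\{j,N_j\}\rceil\le2j\le M/2$.

In Cases 2 and 3 we have $N_j>0$, so $w(j/K)\ge\eps$ and $b\le2w(j/K)/\eps$. Hence $W\le w(j/K)$ and $\vol\{W>0\}\le j/K$. The set $\{W>w(u)\}$ is therefore empty for $u\le j/K$ and has volume at most $u$ for larger $u$. Also $\Delta(N-1)\le\eps N_j\le V_T$. Thus Assumption~\ref{a:drift} holds.

The blocks have length at most $5j/\eps^2$ in Case 2 and at most $5K/\eps^2$ otherwise. In each case this is at most $3(P/2)/\eps^2$, and $P/2\ge2$. By Lemma~\ref{lem:block}, the regret averaged over the environment is at least $\Delta T/4\ge c_0T\eps_T/8$. Some realization has at least this expected regret.
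\end{proof}

\section{Proofs for Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

We use $\max\{B,\zeta,\rho\sqrt{8\ln T}\}\le\kappa/4$ throughout, together with three known facts about a data set in a cell.
\begin{itemize}
\item[(F1)] If $\mathbf f$ is the vector of values of $f$ at the inputs, then $|f(x)-\mathbf a(x)^\top\mathbf f|\le\|f\|_k\,\sigma(x)$. Also $\|\mathbf a(x)\|_2\le\sigma(x)$ \cite[Proposition~1]{vakili}.
\item[(F2)] The sum over the samples of the posterior variance at the sampled point, just before sampling, is at most $\ln\det(\mathbf I+\mathbf K)/\ln2$ \cite{srinivas}.
\item[(F3)] For predictably chosen samples with $\rho$-sub-Gaussian noise vector $\boldsymbol\epsilon$, with probability at least $1-\delta$, we have $|\mathbf a(x)^\top\boldsymbol\epsilon|\le\rho\,\sigma(x)\sqrt{\ln\det(\mathbf I+\mathbf K)+2\ln(1/\delta)}$ for all $x$ and all sample sizes \cite{ay,wwr}.
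\end{itemize}

A \emph{track} is one of two kinds of sample sequences.
\begin{itemize}
\item A \emph{main track} consists of the samples put into one data set $\cD_Q$, from the first until the set is emptied or the phase ends. Its capacity is the value $H$ of the phase.
\item For $H\le H_0$, a window $J$ with $|J|\le H$, and $Q\in\cP_H$, the \emph{dry run} of $(H,J,Q)$ is the sequence of $|J|$ samples that an audit of $Q$ on $J$ would produce if it were never closed. Its capacity is $|J|$. It is a function of the noise alone, and every actual audit is an initial part of a dry run.
\end{itemize}

Let $\cE$ be the event that the following statements hold.
\begin{itemize}
\item[(E1)] The bound (F3) holds with $\delta=T^{-4}$ on every track.
\item[(E2)] On every main track of capacity $H$, all partial sums of the noise have absolute value at most $\kappa\sqrt H/4$.
\item[(E3)] For every window $J$, of length $h$ say, all partial sums of $(\epsilon_{s,0})_{s\in J}$ and of $(\epsilon_{s,h})_{s\in J}$ have absolute value at most $\kappa\sqrt h/4$.
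\end{itemize}
Index the main tracks by their first steps; whether a later step belongs to a given track is predictable. There are at most $T$ main tracks, $2T^2$ dry runs, and $4n\le T$ sequences in (E3). By the maximal inequality for sub-Gaussian martingales, each sequence in (E2) or (E3) fails with probability at most $2T^{-4}$. Hence $\Prb(\cE^c)\le(2T^2+5T)T^{-4}\le1/T$.

\begin{lemma}[Confidence bounds under small drift]\label{lem:conf}
Assume $\cE$. Consider a track in $Q$ with capacity $h$, and an interval $I$ with $\omega_Q(I)\le\zeta/\sqrt h$. Let $\cD$ be a possibly empty initial part of the track that was collected within $I$. Then $\ucb(x;\cD)\ge f_t(x)$ for all $t\in I$ and $x\in Q$. Moreover, the sum of $\ucb(x_t)-f_t(x_t)$ over the samples of $\cD$, with each $\ucb$ computed just before its sample, is at most $\kappa\sqrt h$.
\end{lemma}

\begin{proof}
Fix $t\in I$. The outputs are $\mathbf y=\mathbf f_t+\mathbf b+\boldsymbol\epsilon$, where $\|\mathbf b\|_2\le\sqrt h\,\omega_Q(I)\le\zeta$. By (F1), (E1) and \eqref{eq:par}, $|\mathbf a(x)^\top\mathbf y-f_t(x)|\le\beta\sigma(x;\cD)$. Thus $0\le\ucb(x;\cD)-f_t(x)\le2\beta\sigma(x;\cD)$. Apply this to each initial part of $\cD$. By (F2) and the Cauchy--Schwarz inequality, the sum is at most $2\beta\sqrt{3h\bar\gamma}\le\kappa\sqrt h$.
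\end{proof}

\begin{lemma}[Alarms certify changes]\label{lem:sound}
Assume $\cE$. Suppose that an alarm is raised at $Q$ in frame $s$ of phase $H$. Let $s'$ be the frame following the latest earlier alarm of this phase that emptied $\cD_Q$, or the first frame of the phase if there is none. Then $([s',s],Q)$ is a change at scale $H$.
\end{lemma}

Here an alarm at position $r$ is said to empty every data set at positions $\le2r$, including those that were already empty.

\begin{proof}
Suppose that $\omega_Q([s',s])\le\zeta/\sqrt H$. Everything held in $\cD_Q$ during these frames was collected during them, so Lemma~\ref{lem:conf} applies.

At each sample of the current main track of $Q$, the maximal $\ucb$ is at least $-B$, so clipping does not increase it. By Lemma~\ref{lem:conf} and (E2), $\sum_i(\theta_i-y_{i,0})\le\frac54\kappa\sqrt H$. Hence the main step did not flag $Q$.

Lemma~\ref{lem:conf} also gives $\theta_i\ge\max_Qf_{i,0}$ for all $i\in[s',s]$. Every alarm closes all audits, so an audit of $Q$ that is open in frame $s$ began no earlier than $s'$. If its length is $h\le H$, then (E3) gives
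\[
\sum_i(y_{i,h}-\theta_i)\le h\zeta/\sqrt H+\kappa\sqrt h/4\le\kappa\sqrt h/2 .
\]
Hence no audit flagged $Q$ either, which is a contradiction.
\end{proof}

\begin{lemma}[Total position of the alarms]\label{lem:mtf}
On $\cE$, we have $A\le2(L+1)\cC_H$ throughout phase $H$.
\end{lemma}

\begin{proof}
Let $\pi$ attain the minimum in \eqref{eq:C}. Let $a_Q$ be the number of alarms at $Q$ in the phase, and let $m$ be the number of cells with $a_Q\ge1$. We first recall the pairwise argument of \cite{bm}. The first alarm at $Q$ has position at most $K_H$. At a later alarm, the position of $Q$ is the number of distinct cells alarmed after the previous alarm at $Q$, up to and including the current one. A given cell $Q'$ is counted in this way at most $\min\{a_Q,a_{Q'}\}$ times. Bounding each minimum by the count of the cell with the larger rank gives
\begin{equation}\label{eq:mtf}
A\le K_Hm+\sum_{Q,Q'}\min\{a_Q,a_{Q'}\}\le K_Hm+2\sum_Q\pi(Q)\,a_Q .
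\end{equation}

Say that an alarm has level $l$ if its position lies in $[2^l,2^{l+1})$. There are at most $L+1$ levels. We claim that the changes which Lemma~\ref{lem:sound} assigns to the alarms of one level form a chain. Take two alarms of level $l$, in frames $s_1<s_2$, and let $Q$ be the cell of the second. It suffices to show that some alarm in frames $[s_1,s_2)$ emptied $\cD_Q$. This is clear if one of those alarms was at $Q$. Otherwise the position of $Q$ did not decrease in between, so it was less than $2^{l+1}$ when the alarm in frame $s_1$ was raised. That alarm emptied all positions up to $2^{l+1}$, which proves the claim.

Split the right side of \eqref{eq:mtf} by level, bounding $m$ by the sum of the numbers of distinct cells on each level. By \eqref{eq:C}, each level contributes at most $2\cC_H$.
\end{proof}

An \emph{epoch} starts at frame $1$ or just after an alarm, and ends with the next alarm or at frame $n$. Its \emph{quiet part} $I$ consists of its frames without an alarm. Let $r$ be the position of the alarm that ends the epoch, with $r=0$ if there is none.

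Given the state at the first frame $s_0$ of an epoch, consider the hypothetical continuation up to frame $n$ in which flags never cause alarms. It agrees with the actual run up to the first flag. In the continuation the list is fixed, the main steps depend only on the noise, and the audit on a window $J$ depends only on the noise and on $\xi_J$. Call a window $J\subseteq[s_0,n]$ with $|J|\le H$ \emph{revealing} if, for some value of $\xi_J$, its audit would flag its cell. This property depends only on the initial state and the noise.

\begin{lemma}[Missed windows are charged to the alarm]\label{lem:coin}
For an epoch of phase $H$, conditionally on the history before it,
\[
\E\Bigl[\sum_{J\subseteq I\text{ revealing}}\sqrt{|J|}\Bigr]\le(L+1)\sqrt H\;\E[r].
\]
\end{lemma}

\begin{proof}
Condition also on the whole noise sequence. In the continuation, the variables $\xi_J$ for $J\subseteq[s_0,n]$ are still independent and have their prescribed laws. For each revealing $J$, fix a position $r_J$ for which its audit flags. Let $G_J$ be the event that, in the continuation, neither a main step nor an audit on another window produces a flag in frames $s_0,\dots,\max J$. Then $G_J$ is independent of $\xi_J$, and $J\subseteq I$ implies $G_J$.

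On $G_J\cap\{\xi_J=r_J\}$, the audit on $J$ produces the unique earliest flag, so $r=r_J$. In particular these events are disjoint for different $J$. Therefore
\[
\E[r]\ge\sum_{J\text{ revealing}}r_J\,\Prb(G_J)\,\frac{\sqrt{|J|/H}}{(L+1)\,r_J}
\ge\frac1{(L+1)\sqrt H}\sum_{J\text{ revealing}}\sqrt{|J|}\;\Prb(J\subseteq I).\qedhere
\]
\end{proof}

Let $f_s^*=\max_\X f_{s,0}$. Call a window $J$ \emph{heavy} if $\sum_{s\in J}(f_s^*-\theta_s)>3\kappa\sqrt{|J|}$, and \emph{light} otherwise. Every single frame is light, since $f_s^*-\theta_s\le2B$. Call $J$ \emph{calm} if $\omega_\X(J)\le\zeta/\sqrt{H_*}$. The non-calm windows of one length, paired with suitable cells, form a chain at scale $H_*$. Hence
\begin{equation}\label{eq:calm}
\text{there are at most }\cC_{H_*}\le T/H_*\text{ non-calm windows of each length.}
\end{equation}

\begin{lemma}\label{lem:reveal}
Assume $\cE$. In an epoch of a phase $H\ge H_*$, every calm heavy window $J\subseteq I$ of length $h\le H_*$ is revealing.
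\end{lemma}

\begin{proof}
Let $Q\in\cP_H$ contain a maximizer of the reward function at the first step of $J$. By calmness, $f_s^*\le\max_Qf_{s,h}+2\zeta/\sqrt h$ for all $s\in J$. Lemma~\ref{lem:conf} applies to the dry run of $(H,J,Q)$, whose queries maximize its $\ucb$ over $Q$. So every initial part $J'$ of $J$ satisfies
\[
\sum_{s\in J'}\bigl(f_s^*-f_{s,h}(x_{s,h})\bigr)\le2\zeta\sqrt h+\kappa\sqrt h\le\tfrac32\kappa\sqrt h .
\]
By (E3), $\sum_{s\in J'}(y_{s,0}-y_{s,h})\le2\kappa\sqrt h$, so the audit is never closed for falling behind. If it has not flagged earlier, then at the end of $J$ we have $\sum_{s\in J}(y_{s,h}-\theta_s)>(3-\frac32-\frac14)\kappa\sqrt h>\kappa\sqrt h$, and it flags.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Put $\Gamma=\kappa T/\sqrt{H_*}$. In this proof, $O(\cdot)$ hides absolute constants. Since $K_{H_*}\le\cC_{H_*}\le T/H_*$, we have $H_*\le H_0$. By Lemma~\ref{lem:mtf}, on $\cE$ the algorithm never leaves phase $H_*$, so only phases $H\ge H_*$ occur. All sums over phases below are restricted to these values, and we use $\sum_{H\ge H_*}H^{-1/2}\le4H_*^{-1/2}$. Let $A_H$ be the final value of $A$ in phase $H$, or $0$ if the phase does not occur. Whether or not $\cE$ holds,
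\begin{equation}\label{eq:A}
A_H\le2(L+1)T/H+K_H\le3(L+1)T/H .
\end{equation}
The regret of the main step of frame $s$ is $\reg_s=(\theta_s-f_{s,0}(x_{s,0}))+(f_s^*-\theta_s)$. We bound the sums of these two terms and then treat the other steps.

\emph{Step 1: the first term.} A flag at a main step is the first flag of its frame. It therefore raises an alarm and ends its track. So before the last sample of a main track, its test statistic is at most $2\kappa\sqrt H$. On $\cE$, the sum of $\theta_s-f_{s,0}(x_{s,0})$ over the track is at most $2\kappa\sqrt H+\kappa\sqrt H/4+2B\le3\kappa\sqrt H$.

A main track ends by reaching $H$ samples, through an alarm, or with the phase or the horizon. Phase $H$ therefore has at most $n/H+2A_H+K_H=O(LT/H)$ main tracks. Summing over phases, on $\cE$ we get
\[
\sum_s\bigl(\theta_s-f_{s,0}(x_{s,0})\bigr)\le O(L\Gamma).
\]

\emph{Step 2: the second term.} Assume $\cE$. By \eqref{eq:A}, there are $O(LT/H_*)$ epochs in total, so the frames with an alarm contribute $O(BLT/H_*)=O(L\Gamma)$.

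In the quiet part $I$ of an epoch, consider the light windows of length at most $H_*$ that are contained in $I$, and keep those that are maximal under inclusion. They partition $I$, and each such $J$ contributes at most $3\kappa\sqrt{|J|}$. Let $J^+$ be the aligned block of $2|J|$ frames that contains $J$. If $|J|<H_*$ and $J^+\subseteq I$, then $J^+$ is heavy by maximality. Each $J^+$ arises from at most two windows $J$. There are four cases.
\begin{enumerate}
\item $|J|=H_*$. Over all epochs there are at most $n/H_*$ such windows, contributing $O(\Gamma)$.
\item $|J|<H_*$ and $J^+\not\subseteq I$. An epoch has at most two such windows of each length. They contribute $O(\kappa\sqrt{H_*})$ per epoch and $O(L\Gamma)$ in total.
\item $|J|<H_*$, $J^+\subseteq I$, and $J^+$ is not calm. By \eqref{eq:calm}, summing over the dyadic lengths $h\le H_*$, these contribute $O(\sum_h\kappa\sqrt h\,T/H_*)=O(\Gamma)$.
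\item $|J|<H_*$, $J^+\subseteq I$, and $J^+$ is calm. Then $J^+$ is revealing by Lemma~\ref{lem:reveal}. These windows contribute at most $6\kappa Y$, where $Y$ is the sum of $\sqrt{|J'|}$ over the revealing windows $J'$ in the quiet parts of all epochs of phases $H\ge H_*$.
\end{enumerate}
The variable $Y$ is nonnegative and is defined without reference to $\cE$. Summing Lemma~\ref{lem:coin} over the epochs and using \eqref{eq:A} gives
\[
\kappa\,\E[Y]\le\kappa(L+1)\sum_{H\ge H_*}\sqrt H\,\E[A_H]=O(L^2\Gamma).
\]
Together with Step 1, this shows $\E[\mathbf 1_\cE\sum_s\reg_s]=O(L^2\Gamma)$.

\emph{Step 3: the other steps.} Let $\omega_s$ be the value of $\omega_\X$ on frame $s$. A repeated query in that frame has regret at most $\reg_s+2\omega_s$. An audit step $(s,h)$ has regret at most
\[
\reg_s+\omega_s+\bigl[f_{s,0}(x_{s,0})-f_{s,h}(x_{s,h})\bigr].
\]
By the closing rule and (E3), on $\cE$ the brackets of one audit sum to at most $2\kappa\sqrt h+\kappa\sqrt h/2+2B\le3\kappa\sqrt h$. Hence, on $\cE$,
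\[
R_T\le(L+2)\sum_s(\reg_s+2\omega_s)+3\kappa\sum_{\text{audits}}\sqrt h+2B(L+2).
\]
By \eqref{eq:calm}, $\sum_s\omega_s\le n\zeta/\sqrt{H_*}+2BT/H_*\le\Gamma$. In phase $H$, the expected number of audits of length $h$ is at most $(n/h)\sqrt{h/H}$. Summing over the at most $L+1$ lengths and over the phases, the audit term has expectation $O(\Gamma)$. Finally, $\cE^c$ contributes at most $2BT\,\Prb(\cE^c)\le2B$. Altogether $\E[R_T]=O(L^3\Gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

Let a stationary kernel have spectral probability density $\psi$. Every $f$ in its RKHS on $\X$ can be written as
\begin{equation}\label{eq:spec}
f(x)=\int g(\xi)\,e^{\mathrm i\xi\cdot x}\,\psi(\xi)\,d\xi,\qquad\|g\|_{L^2(\psi)}=\|f\|_k,
\end{equation}
with $g$ depending linearly on $f$.

\begin{lemma}[Local polynomials]\label{lem:poly}
Let $k$ be a Mat\'ern kernel and $q=\lceil\nu\rceil$. There is a constant $C_0$ such that each $Q\in\cP_H$ admits a linear map $f\mapsto p_f$ into the polynomials of degree at most $q$ with
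\begin{equation}\label{eq:poly}
\sup_Q|f-p_f|\le C_0\|f\|_k/\sqrt H .
\end{equation}
Moreover, $2\gamma_H(Q)\le\binom{q+d}{d}\ln(1+H)+C_0^2$.
\end{lemma}

\begin{proof}
The side $a$ of $Q$ satisfies $a^\nu\le H^{-1/2}$. In \eqref{eq:spec}, replace $e^{\mathrm i\xi\cdot x}$ by its Taylor polynomial of degree $q$ at a corner of $Q$ when $|\xi|\le1/a$, and by $0$ otherwise. Let $p_f$ be the real part of the result. We have $\psi(\xi)\le C|\xi|^{-2\nu-d}$ and $q+1>\nu$. So for $x\in Q$, the Cauchy--Schwarz inequality gives
\[
|f(x)-p_f(x)|^2\le C'\|f\|_k^2\int\min\{1,(a|\xi|)^{2q+2}\}\,|\xi|^{-2\nu-d}\,d\xi=C_0^2\,a^{2\nu}\|f\|_k^2 .
\]

The representers of the functionals $f\mapsto p_f(x)$ span a subspace of dimension at most $\binom{q+d}d$. By \eqref{eq:poly}, each $k(x,\cdot)$ with $x\in Q$ is within $C_0/\sqrt H$ of this subspace. Orthogonal projection splits the kernel matrix of at most $H$ inputs as $\mathbf K_1+\mathbf K_2$. Both parts are positive semidefinite, $\mathbf K_1$ has rank at most $\binom{q+d}d$ and trace at most $H$, and $\operatorname{tr}\mathbf K_2\le C_0^2$. Now use $\ln\det(\mathbf I+\mathbf K_1+\mathbf K_2)\le\ln\det(\mathbf I+\mathbf K_1)+\operatorname{tr}\mathbf K_2$.
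\end{proof}

\begin{lemma}[Changes are felt on a large set]\label{lem:spread}
Let $Q$ be a cube on which \eqref{eq:poly} holds with degree $q\ge1$. Put $\zeta=16C_0B$, $\eta=\zeta/\sqrt H$ and $c_1=(4dq^2)^{-d}$. If there are $z$ disjoint intervals $I$ with $\omega_Q(I)>\eta$, then $W\ge c_1\eta z/8$ on a subset of $Q$ of relative volume at least $c_1/2$.
\end{lemma}

\begin{proof}
Assume $z\ge1$, and let $a$ be the side of $Q$. The $i$th interval contains steps $t,t'$ for which $f=f_t-f_{t'}$ has $\sup_Q|f|>\eta$. Since $\|f\|_k\le2B$, we have $\sup_Q|f-p_f|\le\eta/8$, and so $\sup_Q|p_f|\ge7\eta/8$.

By Markov's inequality for polynomials, each partial derivative of $p_f$ is bounded on $Q$ by $(2q^2/a)\sup_Q|p_f|$. Hence $|p_f|\ge\frac12\sup_Q|p_f|$ on a subcube $G_i$ of side $a/(4dq^2)$ that contains a maximizer of $|p_f|$. On $G_i$, which has relative volume $c_1$, we get $|f|\ge7\eta/16-\eta/8\ge\eta/4$.

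The intervals are disjoint, so $W\ge(\eta z/4)Z$ with $Z=z^{-1}\sum_i\mathbf 1_{G_i}$. The function $Z$ takes values in $[0,1]$ and has mean $c_1$ on $Q$. Therefore $Z\ge c_1/2$ on a set of relative volume at least $c_1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Fix a constant $0<c_2\le\min\{1,c_1\zeta/8\}$ with $c_2^{-d/\nu}\ge2^{d+2}/c_1$. Let $H\ge1$ be the largest power of two such that
\[
\eps:=c_2/\sqrt H\ge2\sqrt{2L+3}\;\eps_T .
\]
If there is none, the theorem follows from $R_T\le2BT$. Since $D$ is nonincreasing, the definition of $\eps_T$ gives
\begin{equation}\label{eq:slack}
(2L+3)D(\eps)\le(2L+3)D(2\eps_T)<4(2L+3)\eps_T^2T\le\eps^2T\le T/H .
\end{equation}
Write $K=K(\eps)$. Since $K_H\le2^dH^{d/(2\nu)}$, we have $K\ge4K_H/c_1$. In particular, $K_H\le D(\eps)\le T$. Also $\eps\le c_1\eta/8$.

For each cell, take the largest number of changes at that cell with disjoint intervals. Sort these numbers as $z_1\ge\dots\ge z_{K_H}$, and let $\pi$ be the corresponding ranking. Fix an integer $j$ with $z_j\ge1$. Lemma~\ref{lem:spread}, applied to the first $j$ cells, gives $W\ge\eps z_j$ on a set of volume at least $2u_j$, where $u_j=c_1j/(4K_H)$. By Assumption~\ref{a:drift}, $w(u_j)\ge\eps z_j\ge\eps$. The number $j'=u_jK$ lies in $[j,K]$, and therefore
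\begin{equation}\label{eq:N}
N_{j'}\ge\min\{jz_j,\,V_T/\eps\}.
\end{equation}

Consider any chain. Its intervals are disjoint, so it has at most $V_T/\eta\le V_T/\eps$ changes. For a power of two $j\le K_H$, at most $\min\{jz_j,V_T/\eps\}$ of them have rank in $[j,2j)$. If there are any, then $z_j\ge1$, and by \eqref{eq:N} their ranks sum to at most $2j'N_{j'}\le2D(\eps)$. Thus $\sum_i\pi(Q_i)\le2(L+1)D(\eps)$.

Suppose the chain visits $m\ge1$ distinct cells. Then $z_m\ge1$ and $m\le V_T/\eps$, so \eqref{eq:N} gives $m\le\min\{m',N_{m'}\}$. Hence $K_H(1+m)\le D(\eps)$, and this also holds for $m=0$.

It follows that $\cC_H\le(2L+3)D(\eps)$, which is at most $T/H$ by \eqref{eq:slack}. By the maximality of $H$, we have $H^{-1/2}=O(\sqrt L\,\eps_T)$. Theorem~\ref{thm:gen} with $\kappa=O(L)$ now gives $\E[R_T]=O(L^{9/2}T\eps_T)$.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

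\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Let $\alpha=\max\{2,1/p\}$ and $V_T=\infty$. By Chebyshev's inequality, Assumption~\ref{a:drift} holds with $w(u)=W_Tu^{-1/p}$. For $1\le j\le K$,
\[
jN_j=j^{2-1/p}K^{1/p}W_T/\eps\le K^\alpha W_T/\eps .
\]
Each of the other two terms of $D$ is at most $K^2\le K^\alpha W_T/\eps$. Hence $\eps_T\le(3W_T/T)^{\nu/(3\nu+\alpha d)}$, and Theorem~\ref{thm:ub} gives the upper bound.

For the lower bound, put $\eps=(W_T/T)^{\nu/(3\nu+\alpha d)}$ and $K=K(\eps)$. Let $u_0=1$ if $p\ge1/2$, and $u_0=1/K$ otherwise. Take $w=W_Tu_0^{-1/p}\mathbf 1_{(0,u_0]}$. Under Assumption~\ref{a:drift}, $W\le W_Tu_0^{-1/p}$ almost everywhere and $\vol\{W>0\}\le u_0$, so $\|W\|_{L^p}\le W_T$. The choice $j=u_0K$ gives $jN_j=K^\alpha W_T/\eps=\eps^2T$. Thus $\eps_T\ge\eps$, and Theorem~\ref{thm:lb} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hot}]
Since $W\le V_T$, the constraints are exactly Assumption~\ref{a:drift} with $w=V_T\mathbf 1_{(0,u]}$. For this choice,
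\[
D(\eps)=K+\mathbf 1\{uK\ge1\}\,\frac{uKV_T}{\eps}+\mathbf 1\{uK\ge1\}\,K\min\Bigl\{uK,\frac{V_T}\eps\Bigr\}.
\]
Dropping the second indicator changes $D$ by a factor of at most $2$. Each of the three terms is nonincreasing in $\eps$. So $\eps_T$ is within a constant factor of the largest $\eps$ at which one of them is at least $\eps^2T$. Solving these three conditions and multiplying by $T$ gives the three terms of \eqref{eq:hot}. Theorems~\ref{thm:lb} and~\ref{thm:ub} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
(a) Take $\cP_H=\{\X\}$ and $\zeta=16B$, with $\bar\gamma=O(\ln^{d+1}T)$ \cite{srinivas}. In \eqref{eq:spec}, $\psi$ is the density of $\mathcal N(0,\ell^{-2}\mathbf I)$. Let $p_f$ be the Taylor polynomial of $f$ at $0$ of degree $q-1$. For $x\in\X$,
\[
|f(x)-p_f(x)|\le\frac{\|f\|_k}{q!}\Bigl(\int|\xi\cdot x|^{2q}\psi(\xi)\,d\xi\Bigr)^{1/2}\le\|f\|_k\,\frac{(2d/\ell^2)^{q/2}}{\sqrt{q!}} .
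\]
For some $q=O(L)$, this gives \eqref{eq:poly} with $C_0=1$ for all $H\le T$. By Lemma~\ref{lem:spread}, a chain with $z$ changes forces $W_T\ge(c_1/2)^{1/p}c_1\eta z/8$, where $1/c_1=O(L^{2d})$. Hence $\cC_H=\widetilde O(W_T\sqrt H)$. Either the claimed bound follows from $R_T\le2BT$, or Theorem~\ref{thm:gen} applies with some $H_*=\widetilde\Omega((T/W_T)^{2/3})$.

(b) Use the identity kernel, singleton cells, $B=\zeta=1$ and $\bar\gamma=\ln(1+T)$. A chain has at most $S$ changes, so $\cC_H\le K(1+2S)$. It also has at most $S_i$ changes at arm $i$. Number the arms so that $S_1\ge S_2\ge\cdots$, and rank them in this order. Since $i\sqrt{S_i}\le\sum_j\sqrt{S_j}$,
\[
\cC_H\le K(1+m)+\sum_ii\,S_i\le K(1+m)+\Bigl(\sum_i\sqrt{S_i}\Bigr)^2 .
\]
Let $\cC$ be the smaller of the two bounds. If $\cC>T$, the claim is trivial. Otherwise apply Theorem~\ref{thm:gen} with the largest power of two $H_*\le T/\cC$, which gives $\E[R_T]=\widetilde O(\sqrt{\cC T})$.
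\end{proof}

\end{document}
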